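# Pricing routes under arbitrarily correlated demands of bounded relative variance: a bicriteria approximation scheme and its limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Branch-and-price algorithms for the two-stage capacitated vehicle routing problem with stochastic demands rely on independence or on special forms of correlation, and exact pricing is strongly NP-hard when demands are given by scenarios. We show that correlation does not prevent approximate pricing.

Suppose that travel costs are metric and that demands are nonnegative, with bounded coefficients of variation and an arbitrary joint scenario distribution. For fixed $\varepsilon,\delta>0$, we compute in pseudo-polynomial time a valid lower bound on the set-partitioning LP over q-routes. This bound is at least $1-\varepsilon$ times the value the LP would have if each return to the depot could be moved by $\delta Q$ units of load, where $Q$ is the capacity. If route loads do not concentrate near multiples of $Q$, the tolerance is unnecessary and we obtain a randomized approximation scheme for the LP itself.

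The exponent of the running time grows as $1/\delta^2$, which is optimal under Gap-ETH. Unless P = NP, neither the tolerance nor the variance bound can be dropped for scenario demands, and the scheme does not extend to optimal restocking.

## 1 Introduction

In the capacitated vehicle routing problem with stochastic demands (CVRPSD), routes are planned before demands are known. A vehicle that runs out of goods makes a round trip to the depot, and the goal is to minimize the expected distance travelled. Branch-and-price algorithms bound the optimum by a set-partitioning LP. To solve this LP they must repeatedly *price* routes, that is, find a route of minimum reduced cost.

Christiansen and Lysgaard [2007] introduced this approach, and Gauvin et al. [2014] and Florio et al. [2020] developed it further, all for independent demands. Florio et al. [2023] treated a parametric model of positive correlation, and Dinh et al. [2018] handled correlation in a chance-constrained model.

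For general correlation in the two-stage model, the results on pricing have been negative. Fukasawa and Gunter [2023] proved that pricing q-routes is strongly NP-hard under scenario demands, and suggested approximate costs as a possible way forward. Ota and Fukasawa [2025a] extended the hardness to a broad class of route relaxations and recourse functions. Subsequent algorithms for scenario demands have used branch-and-cut [Ota and Fukasawa, 2025b, 2026].

This leaves open how much of the set-partitioning bound can be recovered efficiently. Ignoring the recourse cost recovers at least half of it. To our knowledge, no pricing algorithm for general correlated demands has had a guarantee arbitrarily close to one.

Our main contribution is such an algorithm. We assume metric travel costs, nonnegative demands and bounded coefficients of variation. The assumptions on demands concern the marginal distributions only.

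- For scenario demands, we construct an LP that gives a valid lower bound and is accurate to a factor $1-\varepsilon$, up to a tolerance of $\delta Q$ in the loads at which vehicles return (Theorem 1). For fixed $\varepsilon$ and $\delta$, its size is polynomial in the number of scenarios and in the size of the deterministic pricing graph.
- If route loads do not concentrate near multiples of $Q$, we approximate the set-partitioning LP within $1+\varepsilon$, with no tolerance, from samples of the demands (Theorem 2). This holds whenever the demands share an independent, uniformly distributed multiplicative factor (Corollary 1).
- If drivers know the scenario and restock optimally, and no demand exceeds $Q$, the tolerance becomes ordinary capacity augmentation (Theorem 3).

We also establish the limits of this approach. The exponent of the running time is $O(1/\delta^2)$, and under Gap-ETH no algorithm for the LP value improves on this order (Theorem 4). Approximation becomes NP-hard without the tolerance, without the variance bound, or when drivers restock optimally using only the demands seen so far (Theorems 4 and 5). Fukasawa and Gunter [2023] suggested that the difficulty comes from the uncertainty more than from the recourse policy. For approximation, the policy does matter.

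Three remarks clarify the scope of these results. First, they concern the LP and its pricing problem, not the integer problem. Second, the exponents are far too large for direct implementation. Third, repeated visits to a customer have identical demands, as in Fukasawa and Gunter [2023]. This needs no special treatment, since it is one more form of correlation.

The proofs use several known ideas. We summarize a route by Maurey's sampling argument [Pisier, 1981], whose algorithmic use follows Barman [2018]. We combine it with path rounding [Raghavan and Thompson, 1987] and disjunctive programming [Balas, 1998]. Li and Yuan [2013] obtained approximation schemes with relaxed capacity for independent random sizes. Bamas et al. [2025] round dynamic programs subject to many side constraints. They control every constraint but lose a superconstant factor, whereas we need a small error only on average over the scenarios. Our running-time lower bound uses a private protocol of Feige et al. [1994].

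Section 2 defines the model. Section 3 explains the difficulties and states two lemmas. Section 4 gives the algorithms, and Section 5 gives the hardness results.

## 2 Problem Definition & Model Formulation

Let $0$ be the depot and $V_+=\{1,\dots,n\}$ the customers. The travel costs $d_{ij}\ge0$ are symmetric and satisfy the triangle inequality. Distinct vertices may share a location. There are $t$ vehicles of capacity $Q$. Customer $i$ has a random demand $\xi_i\ge0$ with mean $\mu_i$, where $\mu_i$ and $Q$ are positive integers.

Write $\|X\|=\mathbb E[X^2]^{1/2}$. Our assumption on the demands is that, for some $\kappa\ge1$,

$$\|\xi_i\|\le\kappa\mu_i\qquad\forall i\in V_+. \tag{1}$$

Equivalently, every coefficient of variation is at most $\sqrt{\kappa^2-1}$.

We describe the allowed routes by the state graph of a deterministic pricing algorithm.

**Definition 1.** A *route graph* $H$ is a simple acyclic digraph with a source $o$ and a sink $o'$, which both represent the depot and are not adjacent. Every other node $\nu$ has a customer $v(\nu)$ and a load $q(\nu)\le Q$. We have $q(o)=0$, and $q(\nu')=q(\nu)+\mu_{v(\nu')}$ for every arc $(\nu,\nu')$ with $\nu'\neq o'$. A *route* is an $o$–$o'$ path.

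Let $N\ge n$ bound the number of nodes plus arcs of $H$, and let $I$ be the length of the input, including $H$. A *q-route* is a walk $(0,v_1,\dots,v_k,0)$ through customers, with $v_j\ne v_{j+1}$ and total mean demand at most $Q$. The q-routes have a route graph with nodes $(i,q)$ and $N=O(n^2Q)$. The ng-routes of Baldacci et al. [2011], with neighbourhoods of bounded size, also have a route graph of this size.

For a route $r=(0,v_1,\dots,v_k,0)$, let $d(r)$ be its length and let $L_j=\xi_{v_1}+\dots+\xi_{v_j}$. The $u$th failure occurs at $v_j$ when $L_{j-1}\le uQ<L_j$. The expected cost of $r$ is therefore

$$c_r=d(r)+\mathbb E\sum_{j=1}^k 2d_{0v_j}\,\bigl|\{u\ge1: L_{j-1}\le uQ<L_j\}\bigr|.$$

With $a_{ir}$ the number of visits of $r$ to $i$, the set-partitioning bound is

$$z=\min\Bigl\{\sum_r c_rx_r:\ \sum_r a_{ir}x_r=1\ \ \forall i\in V_+,\quad \sum_r x_r=t,\quad x\ge0\Bigr\}. \tag{SP}$$

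We assume that (SP) is feasible. The pricing problem is to minimize $c_r-\pi(r)$, where $\pi(r)$ is the sum along $r$ of given arc prices of arbitrary sign.

## 3 Approximating correlated loads along a route

Consider three customers, capacity $Q=4$, and two equally likely demand vectors $(1,3,1)$ and $(3,1,3)$. All marginals are equal. Yet the route $(0,1,2,0)$ never fails, while $(0,1,3,0)$ fails half of the time. If the two demands of customer 2 change to $3.01$ and $0.99$, then the first route also fails half of the time.

The example shows two difficulties. The cost depends on a vector of loads with one coordinate per scenario, and it depends on that vector discontinuously. We isolate the discontinuity with the following definition.

**Definition 2.** A *profile* $P$ consists of loads $0=L_0\le\dots\le L_k$ and radii $\ell_1,\dots,\ell_k\ge0$. Put $L_{k+1}=\infty$ and $\ell_{k+1}=0$. Position $j\in\{1,\dots,k+1\}$ is *$\tau$-close* to a level $w\ge0$ if $L_{j-1}-\tau\le w\le L_j+\tau$. Define

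$$g^P_\tau(w)=\min\{2\ell_j: j\text{ is $\tau$-close to }w\},\qquad F_\tau(P)=\sum_{u\ge1}g^P_\tau(uQ).$$

In each scenario, a route $r$ gives a profile with $\ell_j=d_{0v_j}$, which we also call $r$. Its *cost with tolerance $\delta$* is

$$c_r^\delta=d(r)+\mathbb E\,F_{\delta Q}(r).$$

Let $z^\delta$ be the value of (SP) with these costs. In words, the $u$th return may take place at any load within $\delta Q$ of $uQ$, and it is omitted if the route ends by then. We have $c_r^\delta\le c_r^0\le c_r$. Since $g_\tau^P(w)=0$ for $w\ge L_k$,

$$F_\tau(P)\le 2\bigl(\max_j\ell_j\bigr)L_k/Q. \tag{2}$$

The exact failure cost satisfies the same bound. As $2d_{0v_j}\le d(r)$, this gives $c_r\le2d(r)$, the factor mentioned in the introduction.

Our first lemma says that a route may be replaced by a coarse profile that follows its loads. A *block* of a route is a nonempty sequence of consecutive visits.

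**Lemma 1.** *Fix a scenario and numbers $D\ge0$, $m\ge1$ and $0<\tau\le Q$. Cut a route $r$ into blocks $B_1,\dots,B_M$, and let $X_j$ be the demand of the first $j$ blocks. Let $P$ be a profile with loads $Z_0,\dots,Z_M$ and radii satisfying*

$$\ell_j\le d_{0v}\le\min\{\ell_j+D/m,\ D/2\} \tag{3}$$

*for every visit $v$ in $B_j$. Put $\Delta=\max_j|X_j-Z_j|$ and $W=1+Z_M/Q$. Then*

$$F_\tau(P)\le F_0(r)+DW\Delta/\tau, \tag{4}$$

$$F_{2\tau}(r)\le F_\tau(P)+2DW/m+DW\Delta/\tau. \tag{5}$$

The second lemma deals with the number of scenarios. The demands are not independent, but our own random choices can be. We write $\mathbf E$ for expectation over these choices and keep $\mathbb E$ for expectation over the demands.

**Lemma 2.** *Let $b_1,\dots,b_M\ge0$ have sum at most $Q$. Let $U_1,\dots,U_M$ be functions of the scenario, chosen independently at random from finite sets. Suppose that $\|U_j\|\le\kappa b_j$ for every choice, and that there is only one choice of $U_j$ when $b_j>Q/m$. Then*

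$$\mathbf E\,\Bigl\|\max_j\Bigl|\sum_{h\le j}(U_h-\mathbf EU_h)\Bigr|\Bigr\|\le\frac{2\kappa Q}{\sqrt m}.$$

We apply Lemma 2 twice. First, we replace each block of a route by a multiple of one sampled customer. This leaves only polynomially many profiles to consider. Second, we find fractional paths that follow such a profile and round them independently, block by block.

## 4 Approximating the set-partitioning bound

### 4.1 Finite Scenarios

Here the input lists finitely many demand vectors and their probabilities.

**Theorem 1.** *Suppose that the demands are given by scenarios and satisfy (1). Let $0<\varepsilon<1$ and $0<\delta\le1/4$. In time*

$$N^{O(\kappa^4/(\varepsilon^2\delta^2))}\operatorname{poly}(I)$$

*one can construct and solve a linear program with value $\hat z$, and find a feasible solution $x$ of (SP), such that*

$$(1-\varepsilon)z^\delta\le(1-\varepsilon)\sum_rc_r^\delta x_r\le\hat z\le z.$$

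*Within the same time, given arc prices $\pi$, one can find a route $r^*$ with*

$$(1-\varepsilon)c_{r^*}^\delta-\pi(r^*)\le\min_r\,\{c_r-\pi(r)\}.$$

*Both statements remain true if the $\mu_i$ are positive integers that satisfy (1) but are not the means.*

*Proof.* Round $\kappa$ up to an integer and set

$$m=\Bigl\lceil\frac{64\kappa^2}{\varepsilon\delta}\Bigr\rceil^2,\qquad\tau=\frac{\delta Q}2,\qquad\Theta=\frac{4\kappa^2Q}{\sqrt m}.$$

A *skeleton* $\sigma$ consists of the following data:

- a scale $D=2^{a+1}d_{0i}$, for some $i\in V_+$ and some integer $0\le a\le\lceil\log_2N\rceil$;
- distinct nodes $\nu_0=o,\nu_1,\dots,\nu_M$ with nondecreasing loads, where $1\le M\le3m$ and $(\nu_M,o')$ is an arc;
- for $j=1,\dots,M$, a radius $\ell_j\in\{d_{0i}:i\in V_+\}$ and a representative $i_j\in V_+$.

There are $N^{O(m)}$ skeletons. For each one, define

$$b_j=q(\nu_j)-q(\nu_{j-1}),\qquad Z_j=\sum_{h\le j}b_h\frac{\xi_{i_h}}{\mu_{i_h}},\qquad W=1+\frac{Z_M}Q.$$

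Let $P_\sigma$ be the profile with loads $Z_j$ and radii $\ell_j$. By (1), $\|W\|\le1+\kappa\le2\kappa$.

Let $H_j$ consist of the arcs $e$ whose head has a customer $v(e)$ satisfying (3). If $b_j>Q/m$, delete from $H_j$ all arcs other than $(\nu_{j-1},\nu_j)$. Given unit flows $y^j$ from $\nu_{j-1}$ to $\nu_j$ in $H_j$, let $y$ be their sum plus one unit on $(\nu_M,o')$. Let $d(y)$ be the travel cost of $y$, and put

$$Y_j=\sum_{h\le j}\sum_ey_e^h\,\xi_{v(e)}.$$

We call these flows a *column* of $\sigma$ if

$$d(y)\ge D/2\qquad\text{and}\qquad\mathbb E\Bigl[W\max_j|Y_j-Z_j|\Bigr]\le\Theta. \tag{6}$$

The skeleton fixes $W$ and the $Z_j$. So (6) is a linear system after adding one variable per scenario for the maximum. The cost of a column is the affine function

$$C_\sigma(y)=d(y)+\mathbb E\,F_\tau(P_\sigma)-D\Theta/\tau.$$

Its constant term is computable in polynomial time, by counting the multiples of $Q$ in each piece of the step function $g_\tau^{P_\sigma}$.

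We first show that the columns form a relaxation. Let $\chi^r$ be the arc incidence vector of $r$.

**Claim 1:** For every route $r$, some skeleton $\sigma$ has a column with $y=\chi^r$ and $C_\sigma(y)\le c_r$.

*Proof:* Let $i$ be a customer of $r$ farthest from the depot. Since $2d_{0i}\le d(r)\le2Nd_{0i}$, there is a scale with $d(r)\le D\le2d(r)$.

Cut $r$ into blocks greedily. Start a block with the next visit. Extend it as long as its total $\mu$-weight is at most $Q/m$ and its depot distances differ by at most $D/m$. Let $b_j$ be the weight of $B_j$.

A block $B_j$ other than the last ends for one of two reasons. The first implies $b_j+b_{j+1}>Q/m$, which holds for fewer than $2m$ indices. The second implies that the part of $r$ between the first visits of $B_j$ and $B_{j+1}$ is longer than $D/m$. These parts are arc-disjoint, so this holds for fewer than $m$ indices. Hence $M\le3m$.

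Let $\nu_j$ be the last node of $B_j$, let $\ell_j$ be the smallest depot distance in $B_j$, and let $y^j$ be the corresponding subpath of $r$. This path lies in $H_j$, because a block with $b_j>Q/m$ is a single visit.

Independently for each $j$, choose a visit of $B_j$ with probability proportional to its weight, and let $i_j$ be its customer. Then $U_j=b_j\xi_{i_j}/\mu_{i_j}$ satisfies the hypotheses of Lemma 2, and $\mathbf EU_j=Y_j-Y_{j-1}$ in every scenario. So some choice of representatives gives

$$\bigl\|\max_j|Y_j-Z_j|\bigr\|\le2\kappa Q/\sqrt m.$$

The Cauchy–Schwarz inequality now gives (6). Taking expectations in (4), we obtain $C_\sigma(y)\le d(r)+\mathbb EF_0(r)\le c_r$. ■

Next we show that little is lost in this relaxation.

**Claim 2:** From any column one can compute a distribution on at most $N^{3m}$ routes such that $\mathbf E\chi^r=y$ and $(1-\varepsilon)\mathbf Ec_r^\delta\le C_\sigma(y)$.

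*Proof:* Since $H$ is acyclic, each $y^j$ is a convex combination of at most $N$ paths in $H_j$. Choose one path for each $j$, independently and with these probabilities. Together with $(\nu_M,o')$, the paths form a route $r$ with $\mathbf E\chi^r=y$, and its blocks satisfy (3).

Let $U_j$ be the demand of the $j$th path. Every such path has weight $b_j$, so $\|U_j\|\le\kappa b_j$. There is only one path if $b_j>Q/m$. The partial sums $X_j$ of the $U_j$ satisfy $\mathbf EX_j=Y_j$. By Lemma 2, Cauchy–Schwarz and (6),

$$\mathbf E\,\mathbb E\Bigl[W\max_j|X_j-Z_j|\Bigr]\le2\kappa\cdot\frac{2\kappa Q}{\sqrt m}+\Theta=2\Theta.$$

Taking expectations in (5), and using $\mathbb EW\le2\kappa$ and $D\le2d(y)$, gives

$$\mathbf Ec_r^\delta\le C_\sigma(y)+D\Bigl(\frac{4\kappa}m+\frac{3\Theta}\tau\Bigr)\le C_\sigma(y)+\Bigl(\frac{8\kappa}m+\frac{48\kappa^2}{\delta\sqrt m}\Bigr)d(y). \tag{7}$$

The last term is at most $\varepsilon d(y)=\varepsilon\mathbf Ed(r)\le\varepsilon\mathbf Ec_r^\delta$. ■

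We now build the linear program. For each skeleton, introduce a variable $\lambda_\sigma\ge0$ and a copy of its column system. Multiply all constant terms, in the system and in $C_\sigma$, by $\lambda_\sigma$. Require that $\sum_\sigma\lambda_\sigma=t$ and that the total flow entering the nodes of each customer is one. Minimize the total cost.

If $\lambda_\sigma=0$, the flows of $\sigma$ vanish because $H$ is acyclic. Otherwise they are $\lambda_\sigma$ times a column. Claim 1 and convexity give $\hat z\le z$.

Conversely, apply Claim 2 to each column of an optimal solution. Let $x$ be the sum of the resulting distributions, weighted by the $\lambda_\sigma$. Then $x$ has the same total arc flow as that solution, so it is feasible for (SP). It also satisfies $(1-\varepsilon)\sum_rc_r^\delta x_r\le\hat z$.

For pricing, minimize $C_\sigma(y)-\pi(y)$ over all skeletons and columns. By Claim 1, the minimum is at most $\min_r\{c_r-\pi(r)\}$. Apply Claim 2 to a minimizer and return a route in the support that minimizes $(1-\varepsilon)c_r^\delta-\pi(r)$. $\square$

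Both claims preserve arc flows exactly. The theorem therefore still holds after adding linear constraints on arc flows, such as capacity cuts or branching decisions.

It remains to prove the two lemmas.

*Proof of Lemma 1.* Suppose first that $\Delta>\tau$. By (2) and (3), we have $F_\tau(P)\le DZ_M/Q$ and $F_{2\tau}(r)\le D(Z_M+\Delta)/Q$. Both are at most $DW\Delta/\tau$, since $\tau\le Q$.

Now let $\Delta\le\tau$, and regard the final position of $r$ as block $M+1$. If a position in block $j$ is $0$-close to $w$, then $X_{j-1}\le w\le X_j$. So position $j$ of $P$ is $\tau$-close to $w$. By (3),

$$g_\tau^P(w)\le g_0^r(w).$$

Summing over $w=uQ$ proves (4).

Conversely, if position $j$ of $P$ is $\tau$-close to $w$, then $X_{j-1}-2\tau\le w\le X_j+2\tau$. The load intervals of the positions in block $j$ cover $[X_{j-1},X_j]$, so one of these positions is $2\tau$-close to $w$. By (3),

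$$g_{2\tau}^r(w)\le g_\tau^P(w)+2D/m.$$

Moreover, $g_{2\tau}^r(w)=0$ for $w\ge Z_M$. At most $W$ positive multiples of $Q$ lie below $Z_M$, which proves (5). $\square$

*Proof of Lemma 2.* In each fixed scenario, the sums $\sum_{h\le j}(U_h-\mathbf EU_h)$ form a martingale. Let $\Delta$ be their largest absolute value. Doob's inequality gives

$$\mathbf E\Delta^2\le4\sum_{j:\,b_j\le Q/m}\mathbf EU_j^2.$$

Averaging over the scenarios,

$$\mathbf E\|\Delta\|^2\le4\kappa^2\sum_{j:\,b_j\le Q/m}b_j^2\le4\kappa^2Q^2/m.$$

Jensen's inequality completes the proof. $\square$

### 4.2 Continuous Demands

The tolerance matters only when a load falls near a multiple of $Q$.

**Definition 3.** For $B\ge1$, the demands are *$B$-smooth* if, for every route, every partial load $L_j$ and every $0<\delta\le1/4$,

$$\mathbb P\{|L_j-uQ|\le\delta Q\text{ for some }u\ge1\}\le B\delta.$$

**Theorem 2.** *Suppose that the demands satisfy (1), are $B$-smooth and can be sampled, with $\mu$, $\kappa$ and $B$ known. Let $0<\varepsilon<1$. In time $N^{O(\kappa^4B^2/\varepsilon^4)}\operatorname{poly}(I)$ one can find, with probability at least $1-2^{-N}$, a number $\underline z$ and a feasible solution $x$ of (SP) such that*

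$$\underline z\le z\le\sum_rc_rx_r\le(1+\varepsilon)\underline z.$$

*Proof.* We truncate and round the demands, and then sample. Set

$$\eta=\varepsilon/5,\qquad\delta=\eta/(12B),\qquad T=\lceil3\kappa^2\sqrt n/\eta\rceil.$$

Let $\xi_i'$ be $\min\{\xi_i,T\mu_i\}$ rounded down to a multiple of $\delta Q/N$. Fix a route $r$. Let $f$ be its exact failure cost under $\xi$. Let $f'$ be either its exact failure cost under $\xi'$ or the value $F_{\delta Q}(r)$ under $\xi'$.

Let $A$ be the event that $\xi_i>T\mu_i$ for some $i$. By (1), $\mathbb P(A)\le n\kappa^2/T^2$. Both $f$ and $f'$ lie in $[0,d(r)L_k/Q]$, and $\|L_k/Q\|\le\kappa$. By Cauchy–Schwarz, $A$ contributes at most $\eta d(r)/3$ to $\mathbb E|f-f'|$.

Outside $A$, the partial loads under $\xi$ and $\xi'$ differ by at most $\delta Q$. Thus $f$ and $f'$ both charge each level $uQ$ to a position that is $2\delta Q$-close to it under $\xi$. If $j<j'$ are two such positions, then $L_j,\dots,L_{j'-1}$ are all within $2\delta Q$ of $uQ$. No load is this close to two multiples of $Q$. Therefore

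$$|f-f'|\le\sum_{h=1}^k2|\ell_h-\ell_{h+1}|\cdot\mathbf 1\{|L_h-uQ|\le2\delta Q\text{ for some }u\ge1\}.$$

The triangle inequality gives $\sum_h|\ell_h-\ell_{h+1}|\le d(r)$. So the right side has expectation at most $4B\delta d(r)=\eta d(r)/3$.

Draw $O(T^4N/\eta^2)$ independent samples of $\xi'$. There are at most $2^N$ routes, and we have $0\le f'\le Td(r)$ and $(\xi_i'/\mu_i)^2\le T^2$. By Hoeffding's inequality and a union bound, the following hold with probability at least $1-2^{-N}$:

- every sample average of an $f'$ is within $\eta d(r)/3$ of its expectation;
- the sample satisfies (1) with $2\kappa$ in place of $\kappa$.

The sample costs then satisfy $\tilde c_r\le(1+\eta)c_r$ and $\tilde c_r^\delta\ge(1-\eta)c_r$ for every $r$. Theorem 1, applied to the sample with accuracy $\eta$, gives

$$(1-\eta)^2\sum_rc_rx_r\le\hat z\le(1+\eta)z.$$

Take $\underline z=\hat z/(1+\eta)$, and note that $(1+\eta)/(1-\eta)^2\le1+\varepsilon$. $\square$

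Long routes with independent demands have concentrated loads and may need a large $B$. A common source of uncertainty, however, guarantees smoothness.

**Corollary 1.** *Let $\zeta$ be any nonnegative demand vector that satisfies (1) and can be sampled. Let $\xi=\theta\zeta$, where $\theta$ is independent of $\zeta$ and uniform on $[1-\gamma,1+\gamma]$, with $0<\gamma\le1/2$. Then the conclusion of Theorem 2 holds for $\xi$ in time $N^{O(\kappa^4/(\gamma^2\varepsilon^4))}\operatorname{poly}(I)$.*

*Proof.* The vector $\xi$ satisfies (1) with $2\kappa$. Condition on $\zeta$, and let $w$ be a partial load under $\zeta$. If $w<Q/2$, then $\theta w<3Q/4$, so the event in Definition 3 does not occur. Otherwise $\theta w$ is uniform on an interval of length $\lambda\ge\gamma Q$. The event then has probability at most

$$2\delta Q(\lambda/Q+1)/\lambda\le3\delta/\gamma.$$

Thus $\xi$ is $(3/\gamma)$-smooth. $\square$

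### 4.3 Restocking with Perfect Information

Now let the driver choose when to refill. A round trip while serving $i$ costs $2d_{0i}$. A detour through the depot between consecutive visits $i$ and $j$ costs $d_{0i}+d_{0j}-d_{ij}$.

Let $z_{\rm PI}(Q')$ be the value of (SP), over the same routes, when vehicles hold $Q'$ units and the driver chooses the returns optimally, knowing the scenario. This is close to the scenario-optimal policy of Ota and Fukasawa [2026]. It gives a lower bound for every policy that uses these two kinds of return.

**Theorem 3.** *Under the hypotheses of Theorem 1, suppose also that $\xi_i\le Q$ for all $i$. In time $N^{O(\kappa^4/(\varepsilon^2\delta^2))}\operatorname{poly}(I,Q)$ one can compute $\hat z$ with*

$$(1-\varepsilon)\,z_{\rm PI}\bigl((1+2\delta)Q\bigr)\le\hat z\le z_{\rm PI}(Q).$$

*Proof.* Subdivide each arc between customers $i$ and $j$ by a dummy visit of zero demand and weight, with radius $(d_{0i}+d_{0j}-d_{ij})/2$. Use this radius as the dummy's depot distance. Give each new arc the absolute difference of the radii at its ends as its length. The two lengths sum to $d_{ij}$, and the radius still changes along each arc by at most the length of that arc. Every return now costs twice the radius of its position.

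A *plan* is an unbounded sequence $0=w_0<w_1<\cdots$ with gaps at most $Q$. Let $F_\tau^*(P)$ be the minimum of $\sum_{u\ge1}g_\tau^P(w_u)$ over all plans. Then $F_0^*(r)$ is the optimal restocking cost at capacity $Q$.

Also, $F_{\delta Q}^*(r)$ is at least the optimal restocking cost at capacity $(1+2\delta)Q$. Indeed, moving each $w_u$ by at most $\delta Q$ places it in the load interval of the position to which it is charged.

We repeat the proof of Theorem 1 with $F^*$ in place of $F$, giving blocks of weight zero arbitrary representatives. Two points need to be checked.

The first is Lemma 1. Bound (2) still holds because $F_\tau^*\le F_\tau$. The inequalities for $g$ hold at every level $w$, so (4) is unchanged. By deleting redundant levels, we may assume that an optimal plan for $P$ satisfies $w_{u+2}-w_u>Q$. It then has at most $2W$ positive levels below $Z_M$. Hence (5) holds with $4DW/m$ in place of $2DW/m$. This changes $8\kappa/m$ to $16\kappa/m$ in (7), and the error remains at most $\varepsilon d(y)$.

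The second is the computation of $F_\tau^*(P)$. Move the levels of an optimal plan, in order, as far right as the gap constraint and their charged positions allow. Discard any level that does not pass its predecessor. Every remaining level has the form $uQ$ or $L_j+\tau+uQ$, with $u\ge0$ an integer. Thus $F_\tau^*(P)$ is a shortest-path value on $O(k(1+L_k/Q))$ levels. For routes and skeletons alike, $L_k/Q\le\max_i\xi_i/\mu_i\le Q$. $\square$

## 5 Complexity of improving the approximation scheme

Throughout this section, routes are q-routes and demands are given by scenarios. Each result concerns the value of the LP, so it also applies to algorithms that do not use pricing.

### 5.1 The Tolerance

**Definition 4.** An instance of *Gap-3SAT*$(\omega,\Lambda)$ is a 3-CNF formula with $p$ clauses, in which each variable occurs in at most $\Lambda$ clauses. The task is to distinguish satisfiable formulas from those in which every assignment falsifies at least $\omega p$ clauses.

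This problem is NP-hard for suitable constants $\omega>0$ and $\Lambda$ [Arora et al., 1998, Papadimitriou and Yannakakis, 1991]. Gap-ETH [Dinur, 2016, Manurangsi and Raghavendra, 2017], in its standard bounded-occurrence form, states that for some constants $\omega,\Lambda,c_0>0$ it cannot be solved in time $O(2^{c_0p})$.

**Theorem 4.** *The following hold even if all customers share one location and $\mu_i/2\le\xi_i\le3\mu_i/2$ in every scenario.*

1. *For some $\varepsilon_0>0$, computing a number in $[(1-\varepsilon_0)z,\,z]$ is strongly NP-hard.*
2. *Under Gap-ETH, there are $\varepsilon_0,c>0$ such that, for every sufficiently small $\delta>0$, no algorithm computes a number in $[(1-\varepsilon_0)z^\delta,\,z]$ in time $O(I^{c/\delta^2})$.*

One cheap route does not make the LP cheap, since cheap routes must cover all customers evenly. For related LPs, Altschuler and Boix-Adserà [2021] reduce pricing to computing the LP value, but lose a polynomial factor in accuracy. We avoid such a loss by encoding a satisfying assignment so that each piece of the encoding is uniformly distributed. The encoding is the protocol of Feige et al. [1994].

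*Proof.* Take an instance of Gap-3SAT$(\omega,\Lambda)$, and regard each clause $C$ as a Boolean function of three distinct variables. Given $1\le k\le p$, split the clauses into $k$ groups of size at most $h=\lceil p/k\rceil$. Each group has three *types*, and each type has its own bits:

- Type 1 has a bit $a_x$ for each variable $x$ of the group, and strings $s_C\in\{0,1\}^3$ and $w_C\in\{0,1\}^8$ for each clause $C$ of the group.
- Type 2 has corresponding bits $b_x$ and strings $s_C'$ and $w_C'$.
- Type 3 has strings $e_C\in\{0,1\}^3$ and $T_C\in\{0,1\}^8$.

Strings of length 8 are indexed by $\{0,1\}^3$. We write $a_C$ and $b_C$ for the bits of the three variables of $C$.

Pad each type to exactly $14h$ bits. A customer is a type together with an assignment to its bits. There are $K=3k$ types, each with $t=2^{14h}$ customers. We use $t$ vehicles and place all customers at one point, at distance $1/2$ from the depot. Every route has length 1, and every failure costs 1.

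**Checks.** A *check* is an equation between two bits, each computed from the bits of one type. For each clause, impose the following 23 checks:

$$s_C=s_C',\qquad w_C=w_C',$$

$$T_C[u]=C(a_C\oplus s_C\oplus u)\oplus w_C[u]\qquad\forall u\in\{0,1\}^3,$$

$$e_C=b_C\oplus s_C',\qquad T_C[e_C]\oplus1=w_C'[b_C\oplus s_C'].$$

Setting $u=e_C$ shows that together they imply $C(a_C\oplus b_C)=1$. In addition, for each variable $x$ and each pair of groups containing it, check that their copies of $a_x$ agree and that their copies of $b_x$ agree.

The checks form a loopless multigraph on the types, with maximum degree at most $\Gamma=(23+3\Lambda)h$. Colour them greedily with $2\Gamma$ colours so that each colour class is a matching.

**Demands.** A scenario consists of a uniformly random colour and, independently, $2K$ uniform random signs. The signs come from a 4-wise independent sample space of size $O(K^2)$ [Alon et al., 1986], which we close under negation. They supply a sign $g_\theta$ for each type $\theta$ and a separate sign $g_f$ for each check $f$ of the chosen colour.

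A customer $i$ of type $\theta$ has demand

$$\xi_i=6+g_\theta-\frac1K\sum_{\theta'}g_{\theta'}\pm g_f\operatorname{bit}_f(i).$$

Here $f$ is the check of the chosen colour at $\theta$, and $\operatorname{bit}_f(i)\in\{0,1\}$ is the value that $i$ gives to its side of $f$. The two ends of $f$ use opposite signs. The last term is absent if there is no such check.

Thus $\mu_i=6$ and $3\le\xi_i\le9$. Set $Q=6K$. A route has at most $K$ visits, and there are $Kt$ customers. So (SP) is feasible, and every route used in a feasible solution has exactly $K$ visits. If such a route visits type $\theta$ a total of $n_\theta$ times, then

$$L_K-Q=\sum_\theta(n_\theta-1)g_\theta+\sum_fm_fg_f \tag{8}$$

for some integers $m_f$. If both types of a check $f$ are visited exactly once, then $m_f=0$ precisely when $f$ holds.

**Claim 1:** If the formula is satisfiable, then $z=t$.

*Proof:* Let $x^*$ be a satisfying assignment. Choose a global assignment $a$, all $s_C$ and $w_C$, and all padding bits uniformly and independently. Put $b=a\oplus x^*$, and define $s_C'$, $w_C'$, $T_C$ and $e_C$ by their checks. Then all checks hold.

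The bits of each type 1 or type 2 are uniformly distributed. For fixed $a$, the map $(s_C,w_C)\mapsto(e_C,T_C)$ is a bijection, so the bits of each type 3 are uniform as well.

We obtain a random elementary route that visits one customer of each type, and contains each customer with probability $1/t$. By (8), it never fails. Multiplying its distribution by $t$ gives a solution of cost $t$, and no solution costs less. ■

Let $\beta=\omega/(12\Lambda(23+3\Lambda))$.

**Claim 2:** If every assignment falsifies at least $\omega p$ clauses and $144K\delta^2\le\beta$, then $z^\delta\ge(1+\beta/24)t$.

*Proof:* Fix a route with $K$ visits. Call a check *broken* unless both of its types are visited exactly once and the check holds.

Assign to each variable $x$ the value $a_x\oplus b_x$ from the first group containing it, or an arbitrary value if the route does not determine this. A clause is satisfied if none of its 23 checks and none of the consistency checks of its variables is broken. A broken check affects at most $\Lambda$ clauses. So at least $\omega p/\Lambda$ checks are broken.

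Since $h\le6p/K$, a random colour has at least $\beta K$ broken checks on average. No colour has more than $K/2$ checks. Therefore, with probability at least $\beta$, the chosen colour has at least $\beta K/2$ broken checks.

Fix such a colour. Each of its broken checks gives a nonzero integer coefficient in (8), either its own or that of one of its types. These are different terms of (8), because the checks form a matching. Hence $X=L_K-Q$ satisfies $\mathbb EX^2\ge\beta K/2$.

By 4-wise independence, $\mathbb EX^4\le3(\mathbb EX^2)^2$. The Paley–Zygmund inequality gives $\mathbb P\{X^2>\mathbb EX^2/2\}\ge1/12$. By symmetry,

$$\mathbb P\{X>\sqrt{\beta K}/2\}\ge1/24.$$

Finally, $\delta Q\le\sqrt{\beta K}/2$. So the total load exceeds $(1+\delta)Q$ with overall probability at least $\beta/24$, and $c_r^\delta\ge1+\beta/24$. ■

Take $\varepsilon_0=\beta/50$. Since $(1-\varepsilon_0)(1+\beta/24)>1$, any number in $[(1-\varepsilon_0)z^\delta,z]$ distinguishes the two cases.

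For part 1, take $k=p$ and $\delta=0$, and recall that $z\ge z^0$. The instance has polynomial size, and all numerators and denominators are polynomially bounded.

For part 2, fix a small $\delta$ and take $k=\lfloor\beta/(432\delta^2)\rfloor$. Then $I\le2^{O(\delta^2p)}\operatorname{poly}(p)$, where the constant in the exponent depends only on $\beta$. An algorithm running in time $O(I^{c/\delta^2})$ would solve Gap-3SAT in time $2^{O((c+\delta^2)p)}\operatorname{poly}(p)$. For small $c$ and $\delta$, this contradicts Gap-ETH. $\square$

### 5.2 The Variance Bound and the Recourse Policy

Define $z_{\rm OR}(Q')$ like $z_{\rm PI}(Q')$, except that the driver knows only the distribution and the demands observed so far on the route. This is *optimal restocking*.

**Theorem 5.** *There is $\varepsilon_1>0$ for which both of the following problems are NP-hard.*

1. *Computing a number in $[(1-\varepsilon_1)z^{\delta},\,z]$ for $\delta=1/4$, when $\kappa$ is unrestricted.*
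2. *Computing a number in $[(1-\varepsilon_1)z_{\rm OR}(4Q/3),\,z_{\rm OR}(Q)]$, even when $\mu_i/2\le\xi_i\le3\mu_i/2$.*

*Proof.* For some absolute constant, it is NP-hard to estimate within that additive error the largest fraction $\alpha$ of edges in a cut of a cubic graph [Berman and Karpinski, 1999]. Let $G$ consist of two copies of such a graph, with $2k$ vertices and $3k$ edges in total.

By counting degrees, a set of $k$ vertices whose cut has $s$ edges touches $(3k+s)/2$ edges. Taking opposite sides in the two copies gives a maximum cut with $k$ vertices on each side. Thus the largest fraction of edges touched by at most $k$ vertices is $\varphi=(1+\alpha)/2$, and two complementary sets attain it. It suffices to express the LP values in terms of $\varphi$.

**Part 1.** Create one customer per vertex, all at one point at distance $1/2$ from the depot. A scenario is a uniformly random edge. Its two ends have demand $k$, and all other customers have demand zero. Thus $\mu_i=1$. Set $Q=k$ and $t=2$.

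Every route used in (SP) has exactly $k$ visits. Let $J$ be the number of its visits to the ends of the random edge, so that $\mathbb EJ=1$. Its load is $JQ$, and its failure cost is $\max\{J-1,0\}$, with or without the tolerance. Hence

$$c_r=c_r^\delta=2-\mathbb P\{J\ge1\}\ge2-\varphi.$$

The two complementary sets attain equality. So $z=z^\delta=4-2\varphi$.

**Part 2.** Place the vertex customers at the location of the depot. Add four *far* customers, at distance 1 from the depot and from one another. Their demands are independent and equally likely to be $5k$ or $15k$.

A scenario consists of these four demands and an independent, uniformly random edge. A vertex customer outside the edge has demand 1. An end of the edge has demand $1+s/16$, where $s\in\{\pm1,\dots,\pm8\}$ encodes the four far demands bijectively. The means are 1 for vertex customers and $10k$ for far customers.

Set $Q=21k$ and $t=2$, and let the physical capacity be any $Q'\in[21k,28k]$. A route makes at most two far visits. So every route used in (SP) makes exactly two far visits and at most $k$ other visits. If the far visits are not consecutive, the route has length 4. Otherwise they are visits to distinct customers, and the route has length 3.

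In the latter case, the vehicle can refill for free before and after the two far visits. A paid return is needed exactly when both far demands are high. A detour between them costs 1, and a round trip costs 2.

Let $\psi\le\varphi$ be the fraction of edges touched by the vertex customers visited beforehand. Suppose that the first far demand is high. With probability $\psi$, the driver knows the second demand and pays $1/2$ on average. Otherwise the driver knows nothing about it and pays $\min\{1,\,2\cdot\frac12\}=1$. The route therefore costs

$$3+\tfrac12\bigl(1-\tfrac\psi2\bigr)=\tfrac72-\tfrac\psi4.$$

The two complementary sets, each followed by two far customers, attain $\psi=\varphi$. Hence $z_{\rm OR}(Q')=7-\varphi/2$ for every $Q'\in[Q,4Q/3]$. $\square$

## 6 Conclusion

For metric travel costs and nonnegative demands with bounded coefficients of variation, the set-partitioning bound under simple recourse can be approximated to any fixed accuracy, up to a fixed load tolerance, whatever the correlations are. The running time is polynomial in the number of scenarios and in the size of the deterministic pricing graph. For smooth demands no tolerance is needed. The order $1/\delta^2$ of the exponent is optimal under Gap-ETH. Unless P = NP, there is no such scheme for unrestricted variances or for optimal restocking.

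Two questions remain. The first is the correct dependence of the exponent on $\varepsilon$ and $\kappa$, which we have not optimized. The second is whether skeletons can be generated on demand, instead of enumerated, so as to give useful bounds in practice.
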